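\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{\Large\bf Exponentially Accurate Tests for the Equality of Two Cumulative Incidence Functions, and the Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two right-censored competing risks samples, we determine how closely a test for equal cumulative incidence functions can keep its nominal level $\alpha$. Let $m$ be the smaller sample size, and require consistency whenever the expected fraction still at risk at the end of the time interval exceeds $\eta$. We construct tests whose null rejection probability differs from $\alpha$ by at most $e^{-\eta m}$, uniformly over all hazards and all subject-specific censoring distributions. They are asymptotically equivalent to the Kolmogorov--Smirnov and Cram\'er--von Mises wild bootstrap tests, so no local power is lost. Conversely, no consistent test has an exponent larger than $\eta\min\{\log 3,(1-\eta/2)^{-1}\}$. The factor one in front of $\eta m$ is therefore the best possible universal constant. The construction rests on a new weighted Aalen--Johansen estimator whose weights are integrals of Hermite functions.
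\end{abstract}

\section{Introduction}

This article is concerned with the accuracy of non-parametric two-sample tests for the cumulative incidence function (CIF) of a competing risk. The hypothesis of equal CIFs leaves the competing hazards and the censoring distributions unspecified, and they may differ between the groups. The usual procedures are therefore justified by limit theorems for the estimator of Aalen and Johansen (1978); see Gray (1988), Lin (1997) and Beyersmann et al.\ (2013).

Their actual level can be far from the nominal one. Bajorunaite and Klein (2007) observed this for a wild bootstrap test of Kolmogorov--Smirnov type. In response, Dobler and Pauly (2014) studied Cram\'er--von Mises statistics with wild bootstrap, Box and Pearson critical values, and compared all tests by the distance of their simulated size from $\alpha$. The two moment approximations keep an error even in the limit; for bounds on the distance underlying the first, see Bailly et al.\ (2026). Other bootstrap multipliers were proposed by Dobler et al.\ (2017). This leads to a basic question: how small can the distance from $\alpha$ be made by \emph{any} consistent test, and how much power does it cost?

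Several lines of work bear on it. Bootstrap iteration reduces level errors by powers of the sample size in regular problems (Beran, 1988). Randomization tests for censored data are exact on a part of the null hypothesis and asymptotically exact on the rest (Neuhaus, 1993; Dobler, 2019). For bounded means, one-sided finite-sample control is compatible with efficiency (Romano and Wolf, 2000). For two survival probabilities, Fay et al.\ (2026) compare conservative and mid-$p$ procedures numerically. Exact equality with $\alpha$ is tied to algebraic properties of the hypothesis (Linnik, 1968; McCormack, 2025). We know of no earlier result that identifies the optimal rate of the level error for censored data.

We show that this rate is exponential in the number of subjects that the test needs to have at risk. If consistency is demanded as soon as more than a fraction $\eta$ of each sample is expected to be at risk at the end, then the best level error is $\exp\{-(c(\eta)+o(1))m\}$, where
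\[
 \eta\ \le\ c(\eta)\ \le\ \eta\,\min\Big\{\log 3,\ \frac1{1-\eta/2}\Big\}.
\]
The two bounds differ by less than ten per cent, and their ratio tends to one as $\eta\to0$. The error $e^{-\eta m}$ is attained uniformly over the entire null hypothesis, by tests that asymptotically take the same decisions as the wild bootstrap tests.

Section 2 fixes the model and recalls the limit theorems that we use. Section 3 introduces the weighted estimator and the new tests. Section 4 contains the converse, and Section 5 discusses the scope of the results. The proofs are collected in the Appendix, where the borrowed techniques are also credited.

\section{Notation, Model and Estimators}

Fix an interval $I=[t_1,t_2]$ with $0\le t_1<t_2<\infty$ and a level $\alpha\in(0,1)$. Group $k=1,2$ consists of $n_k$ subjects. We write $n=n_1+n_2$, $m=\min(n_1,n_2)$ and $\kappa_n=(n_1n_2/n)^{1/2}$. Limits are taken along a fixed sequence of sample sizes for which $n_1/n$ converges to a number in $(0,1)$.

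The subjects of group $k$ have cause-specific hazards $\lambda_1^{(k)},\lambda_2^{(k)}$, which are integrable on $[0,t_2]$. The survival functions and the CIFs are
\[
 S^{(k)}(t)=\exp\Big(-\int_0^t(\lambda_1^{(k)}+\lambda_2^{(k)})(u)\dd u\Big),\qquad
 F_j^{(k)}(t)=\int_0^tS^{(k)}(u)\lambda_j^{(k)}(u)\dd u .
\]
Subject $i$ has an event time $T_i$ and a censoring time $C_i\in[0,t_2]$, where $C_i=t_2$ means complete follow-up. The subjects are independent, and $C_i$ is independent of the time and cause of the event. Each $C_i$ may have its own distribution, so fixed censoring times are included. We speak of \emph{homogeneous censoring} if there is one censoring distribution per group. We observe $X_i=\min(T_i,C_i)$ and a status $\delta_i\in\{0,1,2\}$, with $0$ for censoring. Almost surely no observed event time equals $t_2$ or another observed time, and only such data sets are considered.

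Let $Y^{(k)}(t)$ be the number of subjects in group $k$ with $X_i\ge t$. For a specification $P$ of all hazards and censoring distributions, put
\[
 y(P)=\min_{k=1,2}\ \E_P\,Y^{(k)}(t_2)/n_k .
\]
The null hypothesis is $H_=:\{F_1^{(1)}=F_1^{(2)}\text{ on }I\}$, and the alternative is its complement.

Within one group, omitting the superscript, the Kaplan--Meier and Aalen--Johansen estimators are
\begin{equation}\label{eq:AJ}
 \hat S(t)=\prod_{X_l\le t}(1-x_l),\qquad
 \hat F_1(t)=\sum_{X_l\le t,\ \delta_l=1}\hat S(X_l-)\,x_l,\qquad
 x_l=\frac{\one\{\delta_l\ne0\}}{Y(X_l)} .
\end{equation}
Let $W_n=\kappa_n(\hat F_1^{(1)}-\hat F_1^{(2)})$. Lin's wild bootstrap process $\hat W_n$ is, given the data, centred Gaussian with covariance
\begin{equation}\label{eq:zeta}
 \hat\zeta(s,t)=\kappa_n^2\sum_{l=1}^n\frac{x_l}{Y(X_l)}\,a_l(s)a_l(t),
\end{equation}
where $a_l(t)=\one\{X_l\le t\}\{\one\{\delta_l=1\}\hat S(X_l)+\hat F_1(X_l)-\hat F_1(t)\}$, and each summand is computed in the group of subject $l$. The following facts are known; see Andersen et al.\ (1993, Section IV.4), Beyersmann et al.\ (2013) and, for the two-sample form, Dobler and Pauly (2014).

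\begin{thm}\label{thm:known}
Let the hazards be fixed.

(a) If $Y^{(k)}(t_2)\to\infty$ in probability, then $\hat F_1^{(k)}\to F_1^{(k)}$ uniformly on $[0,t_2]$ in probability.

(b) Under fixed homogeneous censoring with $y(P)>0$, the process $W_n-\kappa_n(F_1^{(1)}-F_1^{(2)})$ converges weakly on the Skorohod space $D(I)$ to a continuous centred Gaussian process $V$. The conditional law of $\hat W_n$ converges to the same limit in probability. If $F_1^{(1)}(t_2)+F_1^{(2)}(t_2)>0$, then $V(t_2)$ has positive variance.
\end{thm}

\section{The Testing Procedures}

\subsection{The Test Statistics and the Level Error}

Throughout, $\|\cdot\|$ denotes either of the norms
\[
 \|f\|=\sup_{t\in I}\rho_1(t)|f(t)|,\qquad \|f\|=\Big(\int_I\rho_2(t)f^2(t)\dd t\Big)^{1/2},
\]
where $\rho_1>0$ is measurable and bounded, and $\rho_2>0$ is integrable. The wild bootstrap test $\varphi_n^{W}$ rejects if $\|W_n\|$ exceeds the conditional $(1-\alpha)$-quantile of $\|\hat W_n\|$. The first norm gives the Kolmogorov--Smirnov test and the second the Cram\'er--von Mises test.

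A general test is a measurable function $\varphi$ of the data with values in $[0,1]$. Its \emph{level error} is
\[
 e(\varphi)=\sup_{P\in H_=}|\E_P\varphi-\alpha| .
\]
No smoothness of the hazards and no lower bound on $y(P)$ is imposed in this supremum.

Since $\varphi\equiv\alpha$ has no level error, a power requirement is needed. For $\eta\in(0,1)$ we call a sequence $(\varphi_n)$ \emph{$\eta$-consistent} if, for all fixed hazards in the alternative and all $\eta'>\eta$,
\[
 \E_P\varphi_n\to1\quad\text{uniformly over all censoring distributions with }y(P)\ge\eta' .
\]

\subsection{A Weighted Aalen--Johansen Estimator}

Product-limit estimators are biased only because the risk set can become empty; see Aalen and Johansen (1978) and Gill (1980). For a uniform result, the estimator has to be switched off when few subjects remain. Simply multiplying it by a function of the number at risk creates a new bias, because the two factors are dependent. The following estimator corrects for this dependence.

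Consider one sample of at most $N$ subjects, and abbreviate $Y=Y(t_2)$. Any $\omega:\{0,\dots,N\}\to\R$ has the Newton expansion
\begin{equation}\label{eq:newton}
 \omega(k)=\sum_{i=0}^k\binom ki(-2)^i\hat\omega_i,\qquad
 \hat\omega_i=2^{-i}\sum_{k=0}^i\binom ik(-1)^k\omega(k).
\end{equation}
Thus $\hat\omega_i$ is the mean of $\omega(B)(-1)^B$ for a binomial$(i,1/2)$ variable $B$. These coefficients govern both our construction and the converse.

Let $t_{(1)}<\dots<t_{(L)}$ be the observed event times of either cause, and let $j_1>\dots>j_L$ be the numbers at risk at these times. Starting from $\sigma^0_i=\hat\omega_i$, define for $0\le i\le N$ and $l=1,\dots,L$
\begin{equation}\label{eq:rec}
 \Delta^l_i=\begin{cases}(\sigma^{l-1}_i-\sigma^{l-1}_{j_l})/(j_l-i),& i<j_l,\\ 0,& i\ge j_l,\end{cases}
 \qquad\sigma^l_i=\sigma^{l-1}_i-\Delta^l_i .
\end{equation}
The weighted estimator is
\[
 \hat F^\omega(t)=\sum_{l:\ t_{(l)}\le t,\ \text{cause }1}\ \ \sum_{i=0}^Y\binom Yi(-2)^i\Delta_i^l .
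\]
For $\omega\equiv1$ it equals $\hat F_1(t)$. Our weights use the Hermite polynomials $H_k$, defined by $e^{2xz-z^2}=\sum_kH_k(x)z^k/k!$, and the kernels
\[
 K_k(x)=\frac{k!}{(2k)!}\,H_{2k}(x)\,\frac{e^{-x^2/2}}{\sqrt{2\pi}} .
\]

\begin{thm}[A weighted estimator]\label{thm:est}
(a) For every $\omega$, all hazards, all censoring distributions and all $t\le t_2$,
\[
 \big|\E\hat F^\omega(t)-F_1(t)\,\E\omega(Y)\big|\le(N+1)\max_{i\le N}|\hat\omega_i| .
\]
(b) Let $G:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,\eta_1]$ for some $\eta_1>0$, and equal to $1$ outside a bounded set. Put
\begin{equation}\label{eq:omega}
 \omega(k)=\int_\R G\Big(\frac{x^2}{4N}\Big)K_k(x)\dd x .
\end{equation}
Then $\max_{i\le N}|\hat\omega_i|\le\sqrt{2N+1}\,e^{-\eta_1N}$. There is a constant $C$, depending only on $G$, such that for every data set
\[
 |\omega(Y)-G(Y/N)|+\sup_{t\le t_2}\big|\hat F^\omega(t)-G(Y/N)\hat F_1(t)\big|\le C/N .
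\]
\end{thm}

\subsection{Exponentially Accurate Tests}\label{sec:tests}

We split the subjects at random into a small part $A$ and a large part $B$. Part $B$ supplies a vector whose null expectation is exponentially small. Its inner product with any bounded function of part $A$ has the same property. We choose that function so that the average over all splits, added to $\alpha$, lies in $[0,1]$ and imitates $\varphi_n^W$.

Fix $\eta\in(0,1)$ and an integer $d\ge2$, and put $\beta=\min(\alpha,1-\alpha)/d$. Take $d$ equidistant grid points in $I$, including both endpoints. For $s\in\R^d$, let $\pi_ds$ be the piecewise linear function with values $s$ on the grid. For a function $f$, let $\pi_df$ interpolate its grid values. Each subject is put into $A$ with probability $\beta$, independently of the others and of the data, and otherwise into $B$.

\emph{Part $B$.} Choose $G$ as in Theorem~\ref{thm:est}, with $G=0$ on $[0,\eta+\beta]$ and $G=1$ on $[\eta+2\beta,\infty)$. Apply \eqref{eq:omega} with $N=n_k$ to the subjects of group $k$ in $B$. Denote the resulting statistics $\omega(Y)$ and $\hat F^\omega$ by $\Omega_k$ and $\Phi_k$. Let $\Xi_B\in\R^d$ be the vector of grid values of
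\[
 \kappa_n(\Phi_1\Omega_2-\Omega_1\Phi_2).
\]

\emph{Part $A$.} Fix a smooth function $\Lambda\ge\eta/2$ with $\Lambda(x)=x$ for $x\ge\eta$. For case weights $w\in[0,1/\beta]^n$, let $Y_w^{(k)}(t)$ be the sum of the $w_i$ over the subjects of group $k$ with $X_i\ge t$. In \eqref{eq:AJ} and \eqref{eq:zeta}, replace $Y^{(k)}$ by $n_k\Lambda(Y^{(k)}_w/n_k)$ and multiply the numerator of $x_l$ by $w_l$. Denote the resulting grid values of $W_n$ and $\hat\zeta$ by $U(w)\in\R^d$ and $\Sigma(w)\in\R^{d\times d}$. They involve only subjects with $w_i>0$. We use the weights
\[
 w_i^A=\one\{i\in A\}/\beta,\qquad w_i^B=\one\{i\in B\}/(1-\beta).
\]
For large $n$, all $\Sigma(w)$ lie in a compact set $\mathcal S$ of positive semidefinite matrices that depends neither on $n$ nor on the data.

\emph{The target.} Mollify the norm $s\mapsto\|\pi_ds\|$ to obtain a smooth function $T$ within $\beta$ of it, whose derivatives of each positive order are bounded. Let $g$ be smooth, equal to $\beta$ on $(-\infty,-\beta]$, equal to $1-\beta$ on $[\beta,\infty)$, and strictly increasing in between. Set
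\[
 \psi(s;\Sigma)=g\big(T(s)-c_\Sigma\big),
\]
where $c_\Sigma$ is chosen so that $\E\psi(Z;\Sigma)=\alpha$ for $Z\sim N(0,\Sigma)$. Let $a=\sqrt{(1-\beta)/\beta}$. Lemma~\ref{lem:stein} constructs a bounded function $h:\R^d\times\mathcal S\to\R^d$ with
\begin{equation}\label{eq:h}
 \big|\alpha+\E\langle s-Z/a,\,h(s+aZ;\Sigma)\rangle-\psi(s;\Sigma)\big|\le\beta/2
 \qquad(s\in\R^d,\ \Sigma\in\mathcal S).
\end{equation}
Writing $\E_*$ for expectation over the split with the data held fixed, define
\begin{equation}\label{eq:test}
 \varphi_{n,d}=\alpha+\E_*\big\langle\Xi_B,\ h\big(U(w^A);\Sigma(w^A)\big)\big\rangle .
\end{equation}
We prove that, for large $n$, this number belongs to $[0,1]$ for \emph{every} data set. The final test is $\varphi_n=\varphi_{n,d_n}$ for a deterministic sequence $d_n$ that tends to infinity slowly. For finitely many initial $n$ we take $\varphi_n\equiv\alpha$.

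\begin{thm}[Exponential accuracy]\label{thm:upper}
For every $\eta\in(0,1)$, the sequence $d_n$ can be chosen so that the $\varphi_n$ are tests with the following properties.

(a) $e(\varphi_n)\le e^{-\eta m}$ for all $n$.

(b) The sequence $(\varphi_n)$ is $\eta$-consistent.

(c) $\E_P|\varphi_n-\varphi_n^W|\to0$ for every fixed $P$ with homogeneous censoring, $y(P)>\eta$ and $F_1^{(1)}(t_2)+F_1^{(2)}(t_2)>0$.
\end{thm}

\begin{rem}
(a) The convergence in (c) carries over to every contiguous sequence of alternatives. Hence $\varphi_n$ and $\varphi_n^W$ have the same local asymptotic power.

(b) Multiplying $\varphi_n$ by $\alpha/(\alpha+e^{-\eta m})$ preserves (b) and (c), and puts every null rejection probability into $[\alpha-2e^{-\eta m},\alpha]$.
\end{rem}

\section{Optimality}

The next theorem applies to all tests, whether or not they use the Aalen--Johansen estimator. Let $e_\eta(\varphi)\le e(\varphi)$ be the supremum of $|\E_P\varphi-\alpha|$ over only those $P\in H_=$ that have homogeneous censoring and $y(P)>\eta$.

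\begin{thm}[The limit of accuracy]\label{thm:lower}
Let $(\varphi_n)$ be any $\eta$-consistent sequence of tests, where $\eta\in(0,1)$. Then
\begin{equation}\label{eq:lower}
 \limsup_{n\to\infty}\frac1m\log\frac1{e(\varphi_n)}\le\eta\,\min\Big\{\log3,\ \frac1{1-\eta/2}\Big\}.
\end{equation}
If $\eta<1/2$, then also
\begin{equation}\label{eq:lower2}
 \limsup_{n\to\infty}\frac1m\log\frac1{e_\eta(\varphi_n)}\le22\,\eta .
\end{equation}
\end{thm}

By \eqref{eq:lower2}, the exponent remains of order $\eta m$ even if subject-specific censoring and depleted risk sets are removed from the null hypothesis. The constant $22$ has not been optimized.

Let $c(\eta)$ be the supremum of $\liminf_n m^{-1}\log(1/e(\varphi_n))$ over all $\eta$-consistent sequences.

\begin{cor}\label{cor}
(a) We have $\eta\le c(\eta)\le\eta\min\{\log3,(1-\eta/2)^{-1}\}$. In particular, $c(\eta)/\eta\to1$ as $\eta\to0$.

(b) Let $\varepsilon_n\in(0,1)$. Tests with $e(\varphi_n)\le\varepsilon_n$ that are $\eta$-consistent for every $\eta>0$ exist if and only if $\log(1/\varepsilon_n)=o(n)$. In that case they can be chosen to satisfy Theorem~\ref{thm:upper}(c) with $y(P)>0$ in place of $y(P)>\eta$.
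\end{cor}

\section{Conclusion and Discussion}

A test for equal CIFs that needs about $r=\eta m$ subjects at risk can keep its level to within $e^{-r}$, and for small $\eta$ no test does appreciably better on the exponential scale. This accuracy costs no first-order power. The converse assumes only consistency, whereas the construction reproduces the whole local power function of the wild bootstrap tests. Both bounds come from the same question: how small can the coefficients $\hat\omega_i$ of a bounded switching function $\omega$ be?

The results have three limitations. First, the tests are randomized, although by Theorem~\ref{thm:upper}(c) the randomization vanishes asymptotically. We have not made the growth of $d_n$ explicit, and we make no claim about power in small samples. Second, for fixed $\eta$ the value of $c(\eta)$ is determined only up to the factor in Corollary~\ref{cor}. Third, the recursion \eqref{eq:rec} needs decreasing risk sets, so the construction does not cover left-truncation. Theorem~\ref{thm:lower} applies to any larger model that contains the present one.

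\section{Appendix}

We begin with the weighted estimator, then give two auxiliary results, and finally prove the theorems on tests. The letter $C$ denotes constants that may change from line to line.

\begin{proof}[Proof of Theorem~\ref{thm:est}(a)]
By conditioning, we may assume that the censoring times are fixed. Put $\varepsilon=\max_i|\hat\omega_i|$. For $i<j_l$, the recursion reads
\[
 \sigma_i^l=\Big(1-\frac1{j_l-i}\Big)\sigma_i^{l-1}+\frac1{j_l-i}\,\sigma_{j_l}^{l-1}.
\]
This is a convex combination, so $|\sigma_i^l|\le\varepsilon$ for all $i$ and $l$.

Let $\sigma_i(u)$ be the current value of $\sigma_i^l$ at time $u$, and let $f_i(u)$ be the sum of the $\Delta_i^l$ over the cause 1 events up to time $u$. Let $K(u)$ count the subjects with censoring time $t_2$ and event time larger than $u$, and put $R(u)=S(t_2)/S(u)$. Given the past up to time $u$, the variable $Y$ is binomial$(K(u),R(u))$. Therefore
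\[
 M_i(u)=\binom{K(u)}iR(u)^i
\]
is the conditional expectation of $\binom Yi$. It is a bounded martingale of bounded variation.

For $u\le t$ let $\Gamma(u)=\{F_1(t)-F_1(u)\}/S(u)\in[0,1]$. Then $\Gamma'=-\gamma$, where $\gamma=(1-\Gamma)\lambda_1-\Gamma\lambda_2$. Define
\[
 b_i=f_i+\sigma_i\Gamma,\qquad \mathcal L(u)=\sum_i(-2)^iM_i(u)b_i(u).
\]
By \eqref{eq:newton} we have $\mathcal L(0)=F_1(t)\E\omega(Y)$. Since $\Gamma(t)=0$, we also have $\E\mathcal L(t)=\E\hat F^\omega(t)$.

Integration by parts gives $\mathrm d(M_ib_i)=b_i(u-)\dd M_i(u)+M_i(u)\dd b_i(u)$, and the first term integrates to a martingale. To compensate the second, write $j=Y(u)$ and $K=K(u-)\le j$. Let $\Delta_i$ be the predictable value that \eqref{eq:rec} would give for an event at $u$. The process $b_i$ has continuous part $-\sigma_i\gamma\dd u$. It jumps by $(1-\Gamma)\Delta_i$ at an event of cause 1 and by $-\Gamma\Delta_i$ at an event of cause 2. The values of $M_i$ just after the event, summed over the $j$ subjects who could have it, add up to
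\[
 \Big\{K\binom{K-1}i+(j-K)\binom Ki\Big\}R^i=(j-i)M_i(u-).
\]
Only indices $i\le j$ contribute, and for these $(j-i)\Delta_i=\sigma_i-\sigma_j$. The compensator of $\mathcal L$ thus has density
\[
 \gamma\sum_i(-2)^iM_i\,\{(\sigma_i-\sigma_j)-\sigma_i\}=-\gamma\,\sigma_j\,(1-2R)^K .
\]

While $j\ge1$, its modulus is at most $\varepsilon(\lambda_1+\lambda_2)Y(u)$. The expected integral of this bound is $\varepsilon$ times the expected number of events, hence at most $N\varepsilon$. Once $j=0$, we have $K=0$ and $\sigma_0$ stays constant. The remaining integral is then $\sigma_0$ times an increment of $\Gamma$, so its modulus is at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}(b)]
\emph{Step 1: the coefficients.} Let $He_i$ be the monic Hermite polynomials for a standard normal variable $Z$. The two generating functions give
\[
 e^{-z^2}\cosh(2xz)=\sum_k\frac{H_{2k}(x)}{(2k)!}z^{2k},\qquad
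 e^{-2z^2}\cosh(2xz)=\sum_i\frac{4^iHe_{2i}(x)}{(2i)!}z^{2i}.
\]
Multiplying the second identity by $e^{z^2}$ and comparing coefficients yields
\[
 \frac{k!}{(2k)!}H_{2k}(x)=\sum_{i=0}^k\binom ki\frac{4^i\,i!}{(2i)!}He_{2i}(x).
\]
It follows that $\int K_k=1$ and that
\[
 \hat\omega_i=\frac{(-2)^i\,i!}{(2i)!}\,\E\Big[G\Big(\frac{Z^2}{4N}\Big)He_{2i}(Z)\Big].
\]
We have $\E He_{2i}(Z)^2=(2i)!$ and $\Pr(Z^2\ge4\eta_1N)\le e^{-2\eta_1N}$. The Cauchy--Schwarz inequality gives
\[
 |\hat\omega_i|\le2^i\binom{2i}i^{-1/2}e^{-\eta_1N}\le\sqrt{2i+1}\,e^{-\eta_1N}.
\]

\emph{Step 2: the weights.} Put $y_k=(k+1/4)/N$ and $\bar G(k)=G(y_k)$. We show that
\begin{equation}\label{eq:omegaG}
 \omega(k)=\bar G(k)+O(N^{-2})\quad\text{uniformly in }0\le k\le N .
\end{equation}
The Hermite function $K_k$ satisfies $K_k''=(x^2-4k-1)K_k$ and
\[
 \int K_k^2=\frac{4^k}{2\sqrt\pi}\binom{2k}k^{-1}\le2k+1 .
\]
The differential equation implies $\int x^2K_k^2\le(4k+1)\int K_k^2$. By Cauchy--Schwarz with weight $1+x^2$, we obtain $\int|K_k|\le C(k+1)$.

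Let $f$ be smooth on $[0,\infty)$ with $|f^{(r)}(y)|\le C_r(1+y)^{-r}$ for all $r\ge0$. Set
\[
 \tilde f(y)=\frac{f(y)-f(y_k)}{y-y_k},\qquad f_1(y)=\frac14\Big\{y\tilde f''(y)+\frac12\tilde f'(y)\Big\}.
\]
The function $f_1$ obeys bounds of the same form as $f$, uniformly in $y_k\in[0,2]$. With $y=x^2/(4N)$ we have $x^2-4k-1=4N(y-y_k)$. Two integrations by parts therefore give
\[
 \int f(y)K_k(x)\dd x=f(y_k)+\frac1{4N}\int\tilde f(y)K_k''(x)\dd x
 =f(y_k)+\frac1{N^2}\int f_1(y)K_k(x)\dd x .
\]
Apply this to $f=G$ and then once more to $f_1$. The last remainder is $O(N^{-4}\int|K_k|)$, which proves \eqref{eq:omegaG}.

\emph{Step 3: partial fractions.} For a sequence $\sigma$, put $(D_j\sigma)_i=(\sigma_i-\sigma_j)/(j-i)$ for $i<j$. If $j<j'$, then on the indices $i<j$
\begin{equation}\label{eq:resolvent}
 D_jD_{j'}=\frac{D_j-D_{j'}}{j'-j}.
\end{equation}
The rational functions $1/(j-x)$ satisfy the same identity. We claim that for each $l$ there is a probability vector $(p_{l,u})_{u\le l}$ such that, for $i<j_l$,
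\begin{equation}\label{eq:pf}
 \Delta_i^l=\sum_{u\le l}p_{l,u}(D_{j_u}\hat\omega)_i,\qquad
 \frac1{j_l-x}\prod_{u<l}\Big(1-\frac1{j_u-x}\Big)=\sum_{u\le l}\frac{p_{l,u}}{j_u-x}.
\end{equation}
This is clear for $l=1$. If it holds for all indices below $l$, summation gives numbers $\varrho_u\ge0$ with
\[
 \sigma_i^{l-1}=\hat\omega_i-\sum_{u<l}\varrho_u(D_{j_u}\hat\omega)_i\quad(i\le j_l),\qquad
 \prod_{u<l}\Big(1-\frac1{j_u-x}\Big)=1-\sum_{u<l}\frac{\varrho_u}{j_u-x}.
\]
Apply $D_{j_l}$ to the first equation and divide the second by $j_l-x$. By \eqref{eq:resolvent}, we get \eqref{eq:pf} with $p_{l,u}=\varrho_u/(j_u-j_l)\ge0$ for $u<l$ and $p_{l,l}=1-\sum_{u<l}p_{l,u}$. The last number is the above product at $x=j_l$, so it is nonnegative too. This proves the claim.

Now sum \eqref{eq:pf} over the cause 1 events up to time $t$, and set $x=0$. We obtain numbers $r_u\ge0$ with $\sum_ur_u\le N$ and
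\begin{equation}\label{eq:repr}
 \hat F_1(t)=\sum_u\frac{r_u}{j_u},\qquad \hat F^\omega(t)=\sum_ur_u\,v_{j_u}(Y),
\end{equation}
where $v_j(k)=\sum_{i<j}\binom ki(-2)^i(D_j\hat\omega)_i$.

\emph{Step 4: comparison.} Let $\mathcal Df(k)=k\{f(k)-f(k-1)\}$. Since $\mathcal D\binom ki=i\binom ki$, we have for $0\le k\le j\le N$
\[
 (j-\mathcal D)v_j(k)=\omega(k)-(-1)^k\hat\omega_j=\bar G(k)+O(N^{-2}).
\]
Up to alternating signs, this is the binomial Stein equation of Ehm (1991). The functions $\mathcal D\bar G$ and $\mathcal D^2\bar G$ are bounded on $\{0,\dots,N\}$, uniformly in $N$, and they vanish for $k<4\eta_1N/5$. So $v_j^\circ=\bar G/j+\mathcal D\bar G/j^2$ satisfies, for $k\le j$,
\[
 v_j^\circ=\bar G/j+O(N^{-2}),\qquad (j-\mathcal D)v_j^\circ=\bar G-\mathcal D^2\bar G/j^2=\bar G+O(N^{-2}).
\]
The difference $z=v_j-v_j^\circ$ therefore obeys
\[
 |(j-k)z(k)+kz(k-1)|\le CN^{-2}\qquad(0\le k\le j).
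\]
Induction upwards from $k=0$ gives $|z(k)|\le CN^{-2}$, with the same $C$, as long as $k+1\le j-k$. Induction downwards from $k=j$ gives $|z(k-1)|\le CN^{-2}$ as long as $j-k+1\le k$. Together these cover $z(0),\dots,z(j-1)$.

Hence $v_j(k)=\bar G(k)/j+O(N^{-2})$ for $k<j$. Since $Y<j_u$ for every $u$, \eqref{eq:repr} gives $\hat F^\omega(t)=\bar G(Y)\hat F_1(t)+O(1/N)$. Finally, $\bar G(Y)=G(Y/N)+O(1/N)$.
\end{proof}

In the next two lemmas, $\eta$ and $d$ are fixed and constants may depend on them. The first combines the solution of the Gaussian Stein equation due to Barbour (1990) and G\"otze (1991) with a deconvolution.

\begin{lemma}\label{lem:stein}
The number $c_\Sigma$ is unique and depends continuously on $\Sigma$. There is a function $h$ that satisfies \eqref{eq:h} and
\[
 (1+|s|)\{|h(s;\Sigma)|+|\nabla_sh(s;\Sigma)|\}\le C,
\]
and for which $\Sigma\mapsto h(\cdot;\Sigma)$ is continuous on $\mathcal S$ in the norm $|f|_*=\sup_s(1+|s|)|f(s)|$.
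\end{lemma}

\begin{proof}
The function $c\mapsto\E g(T(Z)-c)$ decreases continuously from $1-\beta$ to $\beta$. The support of $T(Z)$ is an interval, possibly a single point. If the expectation equals $\alpha\in(\beta,1-\beta)$, this interval meets $(c-\beta,c+\beta)$, so the function is strictly decreasing near $c$. This gives uniqueness. Continuity of $c_\Sigma$ follows because the expectation is jointly continuous in $(c,\Sigma)$.

As $c_\Sigma$ is bounded on $\mathcal S$, the derivatives of $\psi(\cdot;\Sigma)$ of each positive order are uniformly bounded and vanish outside a ball of fixed radius $R$. Define
\[
 h_0(s;\Sigma)=\int_0^1\E\nabla\psi\big(ts+\sqrt{1-t^2}Z;\Sigma\big)\dd t .
\]
Differentiating $\E\psi(ts+\sqrt{1-t^2}Z;\Sigma)$ in $t$ and using Gaussian integration by parts gives
\begin{equation}\label{eq:steineq}
 \langle s,h_0\rangle-\tr(\Sigma\nabla h_0)=\psi-\alpha .
\end{equation}
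The integrand of $h_0$ vanishes unless $t|s|\le R+|Z|$. Hence $h_0$, $\nabla h_0$ and $\nabla^2h_0$ are bounded in $|\cdot|_*$, uniformly on $\mathcal S$. Writing $Z=\Sigma^{1/2}Z_0$ with $Z_0$ standard normal, the same argument gives
\[
 |h_0(\cdot;\Sigma)-h_0(\cdot;\Sigma')|_*\le C\big(|c_\Sigma-c_{\Sigma'}|+|\Sigma^{1/2}-(\Sigma')^{1/2}|\big).
\]

Let $\phi$ be a smooth, even, compactly supported real function on $\R^d$ with $\phi(0)=1$. Let $k_\epsilon$ and $k_{\epsilon,\Sigma}$ be the Schwartz functions with Fourier transforms $\phi(\epsilon\theta)$ and $\phi(\epsilon\theta)\exp(a^2\theta^\top\Sigma\theta/2)$. Put $h=h_0*k_{\epsilon,\Sigma}$. The map $\Sigma\mapsto k_{\epsilon,\Sigma}$ is continuous into the Schwartz space, and
\[
 |f*k|_*\le|f|_*\int(1+|v|)|k(v)|\dd v .
\]
So $h$ has the asserted bounds and continuity for each $\epsilon>0$.

By construction, $\E h(s+aZ;\Sigma)=h_\epsilon(s)$, where $h_\epsilon=h_0*k_\epsilon$. Gaussian integration by parts gives
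\[
 \E\langle s-Z/a,h(s+aZ;\Sigma)\rangle=\langle s,h_\epsilon(s)\rangle-\tr(\Sigma\nabla h_\epsilon(s)).
\]
The mean value theorem shows that $|h_\epsilon-h_0|_*+|\nabla h_\epsilon-\nabla h_0|_*\le C\epsilon$ for $\epsilon\le1$, with $C$ free of $\epsilon$. In view of \eqref{eq:steineq}, a sufficiently small $\epsilon$ yields \eqref{eq:h}.
\end{proof}

Write $\one$ for the vector of unit weights, and put
\[
 \chi(w)=\prod_{k=1}^2G\big((1-\beta)Y_w^{(k)}(t_2)/n_k\big),\qquad
 \xi_i=\frac{\one\{i\in A\}-\beta}{\sqrt{\beta(1-\beta)}} .
\]
Then $w^A=\one+a\xi$ and $w^B=\one-\xi/a$. If $\chi(w)\ne0$, then $\Lambda$ acts as the identity in a neighbourhood of $w$.

\begin{lemma}\label{lem:lin}
Let $Z_n=\sum_i\xi_i\,\partial_iU(\one)$. Uniformly over all data sets, $\max_i|\partial_iU(\one)|=O(n^{-1/2})$, and each of
\[
 U(w^A)-U(\one)-aZ_n,\quad U(w^B)-U(\one)+Z_n/a,\quad \Sigma(w^A)-\Sigma(\one),\quad\chi(w^B)-\chi(\one)
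\]
is $O(n^{-1/2})$ in $L^2$ with respect to the split. If $\chi(\one)\ne0$, then $\E_*Z_nZ_n^\top=\Sigma(\one)+O(1/n)$.
\end{lemma}

\begin{proof}
Call a function of $w\in[0,1/\beta]^n$ \emph{regular} if its partial derivatives of every order $r\ge0$ are bounded by $C_rn^{-r}$, uniformly in the data and in large $n$. Products and smooth functions of regular functions are regular. So is $n^{-1}\sum_lw_lb_l(w)$ if the $b_l$ are uniformly regular.

Each $Y_w^{(k)}(t)/n_k$ is regular. Hence $x_l(w)=w_lb_l(w)/n$ with regular $b_l$. For a derivative $\partial$ of order $r\ge1$, the product rule gives $\sum_l|\partial x_l|\le C_rn^{-r}$. For large $n$, all $x_l$ lie in $[0,1]$. The estimators \eqref{eq:AJ} are affine in each $x_l$ and map the unit cube into $[0,1]$, so their $x$-derivatives of order $r$ are bounded by $2^r$. By the chain rule, they are regular in $w$. Thus $U/\kappa_n$, $\Sigma$ and $\chi$ are regular.

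Next let $f$ be regular and $w=\one+b\xi$ with $b\in\{a,-1/a\}$. We use the Hoeffding expansion of $f(w)$ in the orthonormal basis $\prod_{i\in J}\xi_i$, $J\subseteq\{1,\dots,n\}$.
\begin{itemize}
\item Replacing one $w_i$ by its mean changes $\E_*f(w)$ by $O(n^{-2})$. Hence the constant coefficient is $f(\one)+O(1/n)$.
\item A Taylor expansion in $w_i$, followed by the same replacement argument for the regular function $n\partial_if$, shows that the coefficient of $\xi_i$ is $b\,\partial_if(\one)+O(n^{-2})$.
\item For $i\ne j$, the squared coefficients with $J\supseteq\{i,j\}$ sum to a constant times the mean square of a mixed second difference of $f$. This is $O(n^{-4})$.
\end{itemize}
Summing these contributions gives
\[
 \E_*\Big\{f(w)-f(\one)-b\sum_i\xi_i\partial_if(\one)\Big\}^2=O(n^{-2}).
\]
This proves all assertions but the last.

Suppose that $\chi(\one)\ne0$, and consider one group. For a subject $l$ with an observed event, let $Y_l=Y(X_l)$ and $e_l(i)=\one\{i=l\}-\one\{X_i\ge X_l\}/Y_l$. At $w=\one$, differentiation gives
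\[
 \partial_ix_l=\frac{e_l(i)}{Y_l},\qquad \frac{\partial\hat F_1(t)}{\partial x_l}=\frac{a_l(t)}{1-1/Y_l}.
\]
We have $|e_l|^2=1-1/Y_l$. If $X_l<X_{l'}$, then $e_l$ is constant on the support of $e_{l'}$, and the entries of $e_{l'}$ sum to zero. So the vectors $e_l$ are orthogonal, and we arrive at the Greenwood-type formula
\[
 \sum_i\partial_i\hat F_1(s)\,\partial_i\hat F_1(t)=\sum_{l:\ \delta_l\ne0}\frac{a_l(s)a_l(t)}{Y_l(Y_l-1)} .
\]
Since $Y_l\ge\eta n_k$, comparison with \eqref{eq:zeta} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: the null expectation.} Fix $d$ and $P\in H_=$, and condition on the split. The two groups are independent, the $\Omega_k$ are bounded, and the CIFs agree on the grid. Theorem~\ref{thm:est} therefore gives $|\E_P\Xi_B|\le Cn^2e^{-(\eta+\beta)m}$. The second factor in \eqref{eq:test} is bounded and depends only on the data in $A$, so it is independent of $\Xi_B$. Averaging over the split, we obtain
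\begin{equation}\label{eq:level}
 \sup_{P\in H_=}|\E_P\varphi_{n,d}-\alpha|\le Cn^2e^{-(\eta+\beta)m}.
\end{equation}

\emph{Step 2: the range.} We claim that
\begin{equation}\label{eq:range}
 \limsup_{n\to\infty}\ \sup_{\text{data}}\ \big|\varphi_{n,d}-\alpha-\chi(\one)\{\psi(U(\one);\Sigma(\one))-\alpha\}\big|\le\beta/2 .
\end{equation}
If $\chi(w^B)\ne0$, then $U(w^B)/\kappa_n$ is the ordinary Aalen--Johansen difference computed from $B$. Theorem~\ref{thm:est}(b) thus gives
\[
 \Xi_B=\chi(w^B)U(w^B)+O(n^{-1/2})
\]
for every data set and every split. Put $s=U(\one)$ and $\mathcal H_s(z,z',\Sigma)=\langle s+z',h(s+z;\Sigma)\rangle$. Then
\[
 \varphi_{n,d}-\alpha=\E_*\big[\chi(w^B)\,\mathcal H_s\big(U(w^A)-s,\,U(w^B)-s,\,\Sigma(w^A)\big)\big]+O(n^{-1/2}).
\]
Note that $|s+z'|\le(1+|s+z|)(1+|z|+|z'|)$. By Lemma~\ref{lem:stein}, the family $(\mathcal H_s)_{s\in\R^d}$ is therefore equicontinuous on compact sets and bounded by $C(1+|z|+|z'|)$. This uniformity matters because $s$ can be of order $\sqrt n$.

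Take any sequence of data sets, and pass to a subsequence along which $\Sigma(\one)\to\Sigma_0$ and $\chi(\one)\to\chi_0$. If $\chi_0=0$, then Lemma~\ref{lem:lin} and Cauchy--Schwarz show that the expression in \eqref{eq:range} tends to zero.

If $\chi_0>0$, then Lemma~\ref{lem:lin} and Lindeberg's theorem give, under the law of the split,
\[
 \big(U(w^A)-s,\ U(w^B)-s,\ \Sigma(w^A),\ \chi(w^B)\big)\ \stackrel{d}{\longrightarrow}\ (aZ,-Z/a,\Sigma_0,\chi_0),
\]
where $Z\sim N(0,\Sigma_0)$. The second moments are bounded. By Skorohod's representation, equicontinuity and uniform integrability,
\[
 \varphi_{n,d}-\alpha-\chi_0\,\E\mathcal H_s(aZ,-Z/a,\Sigma_0)\to0 .
\]
Also $\psi(\cdot;\Sigma(\one))\to\psi(\cdot;\Sigma_0)$ uniformly. Now \eqref{eq:h} proves \eqref{eq:range}.

The number $\alpha+\chi(\one)(\psi-\alpha)$ is a convex combination of two points in $[\beta,1-\beta]$. Hence, for large $n$, we have $0\le\varphi_{n,d}\le1$ for all data sets.

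\emph{Step 3: the choice of $d_n$.} Choose integers $N_2<N_3<\cdots$ such that the following hold for all $n\ge N_d$: the supremum in \eqref{eq:range} is at most $\beta$, the bound \eqref{eq:level} is at most $e^{-\eta m}$, and $\sup_{\mathcal S}|c_\Sigma|\le n^{1/4}$. Let $d_n=\max\{d:N_d\le n\}$, and put $\varphi_n\equiv\alpha$ for $n<N_2$. Then each $\varphi_n$ is a test and (a) holds.

From now on $d=d_n$, so that $\beta\to0$. Consider any sequence of models with $y(P)\ge\eta'>\eta$. By Chebyshev's inequality, $\chi(\one)=1$ with probability tending to one. On this event, $U(\one)$ and $\Sigma(\one)$ are the grid values of $W_n$ and $\hat\zeta$, and
\begin{equation}\label{eq:final}
 \big|\varphi_n-g\big(T(U(\one))-c_{\Sigma(\one)}\big)\big|\le\beta,\qquad
 \big|T(U(\one))-\|\pi_dW_n\|\big|\le\beta .
\end{equation}

\emph{Step 4: power.} For fixed hazards in the alternative, Theorem~\ref{thm:known}(a) gives
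\[
 \|\pi_dW_n\|/\kappa_n\to\|F_1^{(1)}-F_1^{(2)}\|>0
\]
in probability. Since $c_{\Sigma(\one)}\le n^{1/4}$, \eqref{eq:final} shows that $\varphi_n\to1$ in probability. The sequence of censoring distributions was arbitrary, so (b) follows. Under the alternative, (c) follows as well, because $\varphi_n^W\to1$ by Theorem~\ref{thm:known}(b).

It remains to prove (c) under $H_=$. Since $V$ is continuous, Theorem~\ref{thm:known}(b) implies $\|\pi_dW_n-W_n\|\to0$ in probability. It also implies that the conditional law of $\|\pi_d\hat W_n\|$ converges in probability to that of $\|V\|$. The norm of the nonzero centred Gaussian element $V$ has a distribution function that is continuous and strictly increasing on $[0,\infty)$; see Davydov et al.\ (1998, Section 11). Let $c_\alpha$ be its $(1-\alpha)$-quantile.

Given the data, the grid values of $\hat W_n$ have law $N(0,\Sigma(\one))$ whenever $\chi(\one)=1$. Moreover,
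\[
 \one\{x>\beta\}-\beta\le g(x)\le\one\{x>-\beta\}+\beta .
\]
The definition of $c_\Sigma$ therefore forces $c_{\Sigma(\one)}\to c_\alpha$ in probability. The wild bootstrap quantile has the same limit. Hence both tests differ from $\one\{\|W_n\|>c_\alpha\}$ by a bounded term that tends to zero in probability.
\end{proof}

The last proof uses Ramsey's theorem to remove the dependence on numerical values, a device familiar from lower bounds for decision trees (Moran et al., 1985). For the use of Hadamard's three-lines theorem in statistical extremal problems, compare Polyanskiy et al.\ (2017).

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By symmetry and by passing to subsequences, we may assume that $m=n_1$. We may also assume that $\varphi_n$ is symmetric in the observations of group 1. Indeed, symmetrization increases neither $e$ nor $e_\eta$, and it preserves the power under homogeneous censoring, which is the only power used below. Group 2 always has complete follow-up.

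\emph{Step 1: the alternative.} Fix $p\in(\eta,1)$, $q\in(0,1)$ and $t_0\in(0,t_2)$. Choose $\vartheta>0$ with $p(1-\vartheta)>\eta$. Take the hazards for which cause 2 is absent and
\[
 F_1^{(1)}(t)=\vartheta\,\frac{(t-t_0)_+}{t_2-t_0},\qquad F_1^{(2)}=qF_1^{(1)} .
\]
Let $\mathcal B(c_1,\dots,c_m)\in[-1,1]$ be the expectation of $\varphi_n-\alpha$ when group 1 has the censoring times $c_1,\dots,c_m$. Extend $\mathcal B$ by integration to a symmetric multilinear form on complex measures. Let $\nu_*$ be the point mass at $t_2$.

Put $\varepsilon_0=e^{-m^2}$ and take an increasing infinite sequence in $(0,t_0)$. Colour each of its $j$-subsets $\{c_1,\dots,c_j\}$ by the value of $\mathcal B(c_1,\dots,c_j,t_2,\dots,t_2)$, rounded to a finite subset of $[-1,1]$ with error at most $\varepsilon_0/2$. By Ramsey's theorem, there is an infinite subsequence on which the colour depends only on $j$, for every $0\le j\le m$. Call this colour $\omega(m-j)$.

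Let $\nu_-$ be uniform on the first $M$ terms of the subsequence, and let $\nu_+$ be uniform on the next $M$ terms. Among at most $m$ independent draws from these laws, a tie has probability at most $m^2/(2M)$. For sufficiently large $M$ we therefore have
\begin{equation}\label{eq:ramsey}
 |\mathcal B(\nu_1,\dots,\nu_m)-\omega(k)|\le\varepsilon_0
\end{equation}
whenever $k$ of the arguments equal $\nu_*$ and the others belong to $\{\nu_-,\nu_+\}$. Define
\begin{equation}\label{eq:Q}
 Q(z)=\sum_{k=0}^m\omega(k)\binom mkz^k(1-z)^{m-k}=\sum_{j=0}^m\binom mj(-2z)^j\hat\omega_j ,
\end{equation}
where the equality follows from \eqref{eq:newton}. The homogeneous censoring law $(1-p)\nu_-+p\nu_*$ gives $y(P)=p(1-\vartheta)>\eta$. By $\eta$-consistency and \eqref{eq:ramsey},
\begin{equation}\label{eq:Qp}
 Q(p)\to1-\alpha .
\end{equation}

\emph{Step 2: a null model.} In group 1, insert a cause 2 hazard of total mass $-\log q$ on an interval strictly between the supports of $\nu_-$ and $\nu_+$. This multiplies $F_1^{(1)}$ by $q$, so $H_=$ holds. Let $\mathcal B_0$ be the corresponding multilinear form.

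An observation censored according to $\nu_-$ is unaffected by the insertion. Under $\nu_+$ or $\nu_*$, its new law is $q$ times the old law plus the law of the inserted event, which has mass $1-q$. The added part is the same in both cases, so it cancels for $\mu=\nu_*-\nu_+$. With powers denoting repeated arguments, this gives
\begin{equation}\label{eq:cancel}
 \mathcal B_0(\nu_-^{m-j},\mu^j)=q^j\,\mathcal B(\nu_-^{m-j},\mu^j).
\end{equation}
The left side is a signed sum of $2^j$ null expectations of $\varphi_n-\alpha$, so its modulus is at most $2^je(\varphi_n)$. By \eqref{eq:ramsey} and \eqref{eq:newton},
\begin{equation}\label{eq:diff}
 |\mathcal B(\nu_-^{m-j},\mu^j)-(-2)^j\hat\omega_j|\le2^j\varepsilon_0 .
\end{equation}
Consequently,
\begin{equation}\label{eq:coef}
 \max_{j\le m}|\hat\omega_j|\le\varepsilon:=q^{-m}e(\varphi_n)+\varepsilon_0 .
\end{equation}

\emph{Step 3: proof of \eqref{eq:lower}.} We show that
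\begin{equation}\label{eq:goal}
 \limsup_n\frac1m\log\frac1\varepsilon\le\min\Big\{p\log3,\ \frac{2p}{2-p}\Big\}.
\end{equation}
Since $\varepsilon_0$ is superexponentially small, \eqref{eq:lower} then follows by letting $q\uparrow1$ and $p\downarrow\eta$.

Let $p'>p$. By \eqref{eq:Qp}, the bound $|\omega|\le1$ and the law of large numbers, for large $n$ there is a $k\le p'm$ with $\omega(k)\ge(1-\alpha)/2$. By \eqref{eq:newton} and \eqref{eq:coef}, $|\omega(k)|\le3^k\varepsilon$. Letting $p'\downarrow p$ proves the first bound in \eqref{eq:goal}.

For the second, let $z=x+\mathrm iv$ with $|x|<1$. We have $|1-z^2|^2=(1-|z|^2)^2+4v^2$, and squaring verifies that $|1-z^2|\le1-|z|^2+2v^2/(1-x^2)$. The two expressions in \eqref{eq:Q} thus yield
\[
 |Q(z^2)|\le(|z|^2+|1-z^2|)^m\le e^{2mv^2/(1-x^2)},\qquad
 |Q(z^2)|\le\varepsilon\,e^{2m(x^2+v^2)} .
\]
Let $0<x_1<x_2<x_3<1$ with $x_2=\sqrt p$, and put $b=2/(1-x_3^2)\ge2$. The entire function $Q(z^2)e^{mbz^2}$ is bounded on the strip $x_1\le x\le x_3$. Its modulus is at most $\varepsilon e^{m(2+b)x_1^2}$ on the left edge and at most $e^{mbx_3^2}$ on the right edge. With $\theta=(x_3-x_2)/(x_3-x_1)$, the three-lines theorem gives
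\[
 \log|Q(p)|+mbx_2^2\le\theta\{\log\varepsilon+m(2+b)x_1^2\}+(1-\theta)mbx_3^2 .
\]
Using \eqref{eq:Qp} and $\theta x_1^2+(1-\theta)x_3^2-x_2^2=(x_2-x_1)(x_3-x_2)$, we obtain
\[
 \limsup_n\frac1m\log\frac1\varepsilon\le2x_1^2+b(x_2-x_1)(x_3-x_1).
\]
Take $x_1=x_2/(2-p)$ and let $x_3\downarrow x_2$. The right side tends to $2p/(2-p)$, which proves \eqref{eq:goal}.

\emph{Step 4: proof of \eqref{eq:lower2}.} Since $\eta<1/2$, we may take $u=p/q<1/2$. For complex $z$ put
\[
 \nu_z=(1-zu)\nu_-+(z-1)u\,\nu_++u\,\nu_*,\qquad f(z)=\mathcal B_0(\nu_z^m).
\]
For $z\in[1,2]$, the measure $\nu_z$ is a probability law. The resulting null model has homogeneous censoring and $y(P)=p(1-\vartheta)>\eta$. Hence $|f|\le e_\eta(\varphi_n)$ on $[1,2]$. For every complex $z$, bounding the total variation of $\nu_z$ gives $|f(z)|\le\exp\{2um(1+|z|)\}$.

Substitute $z=3/2+(\zeta+1/\zeta)/4$, and let $R=3+2\sqrt2$. The unit circle is mapped onto $[1,2]$, the point $\zeta=-R$ is mapped to $0$, and $|z|\le10$ on the circle $|\zeta|=R^2$. The three-circles theorem gives
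\[
 |f(0)|\le e_\eta(\varphi_n)^{1/2}e^{11um}.
\]
On the other hand, $\nu_0=\nu_-+u\mu$. Expanding by multilinearity and using \eqref{eq:cancel} and \eqref{eq:diff}, we get $|f(0)-Q(p)|\le3^m\varepsilon_0$. Thus $f(0)\to1-\alpha$, and the left side of \eqref{eq:lower2} is at most $22u$. Finally let $q\uparrow1$ and $p\downarrow\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (a) combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. Necessity in (b) follows from \eqref{eq:lower} by letting $\eta\downarrow0$.

For sufficiency, construct $\varphi_{n,d}$ with $\eta=1/d$. In Step 3 of the proof of Theorem~\ref{thm:upper}, require in addition that $e^{-m/d}\le\varepsilon_n$ for $n\ge N_d$. This is possible because $\log(1/\varepsilon_n)=o(m)$. The rest of that proof then applies whenever $y(P)$ is bounded away from zero.
\end{proof}

\end{document}
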